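# Equilibrium Planning for Weakly-Coupled Agents That Wait for Shared Resources

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors**

I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*multiagent systems*; G.3 [**Probability and Statistics**]: Markov processes, queueing theory

**General Terms**

Algorithms, Economics, Theory

**Keywords**

planning, stochastic games, potential games, price of anarchy

## 1. INTRODUCTION

Planning for several agents with partial views of the world is intractable in general [4]. Guo and Lesser [11] looked for a tractable class of partially observable stochastic games (POSGs) in which each self-interested agent controls its own Markov decision process (MDP), and the agents interact only by making actions unavailable. Their examples are a shared bridge and a shared repair shop. Deciding whether such a game has an equilibrium with given payoffs is NP-hard [11], and the cooperative version is NEXP-complete [1]. Their pruning algorithm scales to many agents, but it need not find an equilibrium and gives no bound on the quality of the resulting plans.

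This paper obtains both guarantees when the restrictions take the form of waiting. Every local state lies at one of $m$ *sites*. The $n$ agents move one at a time, and a blocked agent can only wait. A *rule* gives each agent a positive chance to move, depending on its site and on the number of agents at each site. Payoffs are long-run average rewards. Equilibria are taken with respect to local policies, the policy class of [11]. Each local MDP is weakly communicating and admits a positive average reward, and is otherwise arbitrary.

We prove four results in this setting.

- **Existence.** A rule guarantees a deterministic equilibrium for all local MDPs if and only if it is *balanced* in the sense of queueing theory (Theorem 1). This includes every rule under which an agent's speed depends only on the crowd at its own site.
- **Complexity.** If $t$ agents at a site each move at speed $t^{-\alpha}$, for a fixed $\alpha>1$, then finding a deterministic approximate equilibrium is NP-hard (Theorem 2).
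- **Algorithm.** Suppose instead that the rule is *regular*: speeds depend only on the agent's own site and its crowd, and crowding neither speeds up an agent nor lowers a site's total throughput. Then a deterministic $\varepsilon$-equilibrium can be found in randomized time polynomial in $1/\varepsilon$ and the input size, with both $n$ and $m$ unbounded (Theorem 3). This covers $\alpha=1$.
- **Efficiency.** Under a regular rule, the geometric mean of the payoffs in every equilibrium is within a factor $\min\{3,\,2+3\sqrt{m/n}\}$ of what a fully informed central controller can achieve. The constant 2 is tight (Theorem 4).

The last two results may be compared with optimal central control of closed queueing networks, which is EXP-complete [16].

The closest earlier work is that of Courcoubetis and Dimakis [9], who study a continuum of agents facing deterministic delays. They give a potential function related to proportional fairness. They also show that the price of anarchy for total reward is 2 for identical agents and unbounded otherwise. Here there are finitely many different agents, the queues are random, and each agent affects the dynamics of all the others.

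We rely on the classical product form of queueing networks [3, 18]. Balance is known to characterize their insensitivity to service time distributions [5], and deterministic routing is known to suffice for a common throughput objective [22]. Theorem 1 is a counterpart, for agents controlling MDPs, of Rosenthal's theorem [19] and of the necessity of potentials in static cost sharing [10]. The potential here is exact, whereas that of the Markov congestion games in [12] is approximate.

## 2. FORMAL MODEL

A *waiting game* with $n\ge2$ agents and $m\ge2$ sites is a tuple $\langle\{S_i\},\{s_i^0\},\{A_i\},\{P_i\},\{R_i\},\{\lambda_i\},\varphi\rangle$, where:

- $\langle S_i,s_i^0,A_i,P_i,R_i\rangle$ is the finite local MDP of agent $i$. Rewards may have either sign.
- $\lambda_i:S_i\to[m]$ assigns a site to each local state. The *occupancy* $N=(N_1,\dots,N_m)$ counts the agents at each site.
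- $\varphi$ is the *rule*. An agent at site $k$ has *speed* $\varphi_k(N)\in(0,1]$.

At each step a lottery selects at most one agent, choosing an agent at site $k$ with probability $\varphi_k(N)/n$. The selected agent makes a *move* in its local MDP. Every other agent has only the action *wait*, which keeps its state and pays nothing. The payoff $u_i$ is $n$ times the expected long-run average reward per step. All rates below are scaled by the same factor $n$.

If the lottery draw is stored in the state of a dummy agent, this is a POSG with state-dependent action sets in the sense of [11]. It is more special than that model because moves are asynchronous and a blocked agent has no alternative action.

We make two standing assumptions about each local MDP. First, it is weakly communicating: a state that is recurrent under some policy can be reached from every state under some policy. Second, some policy has a recurrent class with positive average reward.

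DEFINITION 1. *A* local policy *maps each local state to a distribution on $A_i$, used whenever the agent may move. It is* proper *if its local Markov chain has a single recurrent class. An* $\varepsilon$-equilibrium *is a tuple of proper local policies at which no agent $i$ can obtain more than $(1+\varepsilon)u_i$ with another local policy, proper or not. An* equilibrium *is a $0$-equilibrium.*

Deviations that observe other agents or time their own waits are outside this definition.

DEFINITION 2. *Write $\sigma\in[m]^n$ for the list of the agents' sites. A rule is* balanced *if there is a positive function $\Phi$ such that, for every $i$,*
$$\Psi_i(\sigma_{-i})=\varphi_{\sigma_i}(N(\sigma))\,\Phi(\sigma)$$
*does not depend on $\sigma_i$. It is* separable *if $\varphi_k(N)=\mu_k(N_k)/N_k$ for some* throughput *functions $\mu_k$. A separable rule is* regular *if $\mu_k(t)$ and $g_k(t)=t/\mu_k(t)$ are nondecreasing in $t\ge1$ for every $k$.*

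We set $\mu_k(0)=0$. Every separable rule is balanced, with
$$\Phi=\prod_k g_k(1)\cdots g_k(N_k)=\prod_k N_k!\,w_k(N_k),\qquad w_k(t)=\frac1{\mu_k(1)\cdots\mu_k(t)}. \tag{1}$$

As an example, consider factories that maintain their machines. States that need no outside help lie at a free site with $\mu(t)=t$. A shop with $c$ repairers is a site with $\mu(t)=\min(t,c)$. A one-lane bridge is the case $c=1$. Any combination of such sites gives a regular rule.

## 3. EXISTENCE

We first express the payoffs through local quantities. Let $F_i$ be the cone of nonnegative flows $z(s,a)$ satisfying
$$\sum_a z(s',a)=\sum_{s,a}z(s,a)P_i(s'\mid s,a)\quad\text{for all }s'.$$
Let $r(z)=\sum z(s,a)R_i(s,a)$, and let $x(z)\in\mathbb R^m$ give the total flow out of the states at each site.

The extreme rays of $F_i$ correspond to recurrent classes of deterministic policies [17]. Each is realized by a proper deterministic policy, which keeps the actions on that class and steers toward it elsewhere.

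For a proper policy of agent $i$, let $z_i$ be the stationary state-action distribution of its local chain. Put $r_i=r(z_i)$ and $x_i=x(z_i)$. For a balanced rule define
$$Z(x_1,\dots,x_n)=\sum_\sigma\Phi(\sigma)\prod_jx_j(\sigma_j),\qquad Z_i=\sum_{\sigma_{-i}}\Psi_i(\sigma_{-i})\prod_{j\ne i}x_j(\sigma_j).$$
The *delay* of agent $i$ at site $k$ is $d_i(k)=Z(x_{-i},e_k)/Z_i$, where $e_k$ is a unit vector. It does not depend on the policy of agent $i$. For a separable rule,
$$d_i(k)=\mathbb E\,g_k(N_k+1), \tag{2}$$
where $N$ is the occupancy of the other $n-1$ agents under the weights that make up $Z_i$.

LEMMA 1. *Under a balanced rule and proper policies, agent $i$ takes action $a$ in state $s$ at rate $z_i(s,a)/(d_i\cdot x_i)$. Hence*
$$u_i=\frac{r_i}{d_i\cdot x_i}=\frac{r_iZ_i}{Z}.$$
*Its best payoff over all local policies is the maximum of $r(z)/(d_i\cdot x(z))$ over nonzero $z\in F_i$. This is positive and is attained by a proper deterministic policy.*

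Proof: This is the usual product form argument [3, 5]. Let $\xi_j$ be the state marginal of $z_j$, and give the joint state $s$ probability $\Phi(\lambda(s))\prod_j\xi_j(s_j)/Z$. Multiplying by the speed of agent $i$ gives $\Psi_i\prod_j\xi_j(s_j)/Z$. For fixed $s_{-i}$ this is proportional to $\xi_i(s_i)$, so the moves of agent $i$ carry equal flow into and out of $s$. The distribution is therefore stationary.

All speeds are positive, so the product of the local recurrent classes is the only joint recurrent class. Summing over $s_{-i}$ gives the rate $z_i(s,a)Z_i/Z$, and $Z=Z_i\,(d_i\cdot x_i)$ by linearity.

An improper deviation is eventually absorbed in one of its recurrent classes, so its payoff is an average of ratios $r(z)/(d_i\cdot x(z))$. Such a ratio is maximized on an extreme ray. The maximum is positive by the second standing assumption. □

THEOREM 1. *Fix $n$, $m$ and a rule $\varphi$. Every waiting game with rule $\varphi$ has a deterministic equilibrium if and only if $\varphi$ is balanced.*

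Proof: Suppose that $\varphi$ is balanced. On tuples of proper deterministic policies with all $r_i>0$, define
$$V=\frac{r_1\cdots r_n}{Z}. \tag{3}$$
By Lemma 1, a change of policy by agent $i$ multiplies $u_i$ and $V$ by the same factor. A maximizer of $V$ is therefore an equilibrium.

Now suppose that $\varphi$ is not balanced. We build a game in which two agents play matching pennies.

*An unbalanced triangle.* Balance says that the one-shot game with payoffs $\log\varphi_{\sigma_i}(N(\sigma))$ has the exact potential $-\log\Phi$. A game has an exact potential if and only if the deviators' payoff changes sum to zero around every four-cycle of deviations by two players [14].

We can therefore fix the sites of $n-2$ agents so that this condition fails for the remaining two. Write $\varphi(k|l)$ for the speed of one of them at $k$ when the other is at $l$. The failure says that $D(k,l)=\log\varphi(k|l)-\log\varphi(l|k)$ is not a function of $k$ plus a function of $l$. In particular, $D(k,l)\ne D(k,j)-D(l,j)$ for some sites $j,k,l$. That is,
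$$\varphi(j|k)\varphi(k|l)\varphi(l|j)\ne\varphi(k|j)\varphi(l|k)\varphi(j|l). \tag{4}$$
These sites are necessarily distinct. Give each of the $n-2$ fixed agents a single state with reward 1.

*A nonsymmetric Hessian.* For small $p\in\mathbb R^2_{\ge0}$, let $C(p)$ be the following chain on three states, located at $j,k,l$. From $j$ it goes to $k$ with probability $p_1$, goes to $l$ with probability $p_2$, and otherwise stays. From $k$ and $l$ it returns to $j$.

Let $T(p,q)$ be the move rate of an agent running $C(p)$ when the other runs $C(q)$. The other's rate is $T(q,p)$. The joint chain has one recurrent class, even at $p=q=0$. Thus $T$ is a rational function that is finite and positive at the origin, and $U=\log T$ is smooth there. Let $H$ be the $2\times2$ matrix of mixed derivatives $\partial^2U/\partial p\,\partial q$ at the origin. We claim that $H_{12}\ne H_{21}$.

Take $p=(a,0)$ and $q=(0,b)$. The joint chain lives on the cycle $jj,kj,kl,jl$. Normalize its stationary weights $\omega$ by $\omega_{jj}\varphi(j|j)=1$. The net flow $J$ is the same on all four edges:
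$$\begin{aligned}
J&=a-\omega_{kj}\varphi(k|j)=b\,\omega_{kj}\varphi(j|k)-\omega_{kl}\varphi(l|k)\\
&=\omega_{kl}\varphi(k|l)-a\,\omega_{jl}\varphi(j|l)=\omega_{jl}\varphi(l|j)-b .
\end{aligned}$$
Put $\beta=\varphi(j|k)/\varphi(k|j)$ and $\gamma=\varphi(j|l)/\varphi(l|j)$. Eliminating the weights gives
$$J\left[\frac{1+b\beta}{\varphi(l|k)}+\frac{1+a\gamma}{\varphi(k|l)}\right]=ab\left[\frac{\beta}{\varphi(l|k)}-\frac{\gamma}{\varphi(k|l)}\right].$$
By (4), $J=ab\,(c+O(a+b))$ with $c\ne0$.

The rate at which the first agent moves from $j$ is proportional to $1+\omega_{jl}\varphi(j|l)=1+\gamma(b+J)$. Each such move is followed by a move from $k$ with probability $a$. The same count for the second agent yields
$$\frac{T(p,q)}{T(q,p)}=\frac{(1+a)\,(1+\gamma(b+J))}{(1+b)\,(1+\beta(a-J))}.$$
The mixed derivative of the logarithm at $a=b=0$ is $H_{12}-H_{21}=(\beta+\gamma)c\ne0$, as claimed.

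*The game.* Let $v,w$ be an orthonormal eigenbasis of $H+H^{\mathsf T}$. Then $v^{\mathsf T}Hw=-w^{\mathsf T}Hv$, and this number is nonzero because $H$ is not symmetric. For small $t>0$ put
$$p^0=q^0=(2t,2t),\qquad p^1=p^0+tv,\qquad q^1=q^0+tw.$$
Define
$$\Delta_1=U(p^1,q^1)-U(p^0,q^1)-U(p^1,q^0)+U(p^0,q^0),$$
and define $\Delta_2$ in the same way with the arguments of $U$ exchanged. Then $\Delta_1=t^2v^{\mathsf T}Hw+O(t^3)$ and $\Delta_2=t^2w^{\mathsf T}Hv+O(t^3)$. These have opposite signs for small $t$.

At state $j$, let the first agent choose between $p^0$ and $p^1$, and the second between $q^0$ and $q^1$. A payoff is the move rate times the average reward per move. By choosing positive rewards for these actions, we can therefore add any constant to the log payoff of each policy.

Choose the constants so that agent $i$'s log gain from switching from option 0 to option 1 is $-\Delta_i/2$ against option 0, and $\Delta_i/2$ against option 1. One agent then strictly prefers to match and the other strictly prefers to differ. No deterministic equilibrium exists. □

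## 4. COMPLEXITY

Existence does not by itself make equilibria computable. The rule $\varphi_k(N)=N_k^{-\alpha}$ is balanced for every $\alpha$ and regular for $0\le\alpha\le1$. We show that every larger exponent is intractable. A threshold of a similar kind occurs for inference in topic models [21].

THEOREM 2. *Fix a rational $\alpha>1$ and any $\varepsilon\ge0$. Under the rule $\varphi_k(N)=N_k^{-\alpha}$, finding a deterministic $\varepsilon$-equilibrium is NP-hard, even if only one agent has a choice of actions.*

Proof: We reduce from Exact Cover by 3-Sets, with $q\ge3$ elements and $c$ sets. Create a site $k\ge1$ for each set, and a *hub* numbered 0.

For each element create $M$ agents without choices, each receiving reward 1 per move. A move sends such an agent to the hub or to a set containing its element. The probabilities are proportional to $\theta$ for the hub and 1 for each set.

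Put $\delta=\alpha-1$, $L=3M$ and $\nu=qM$. Choose a rational $\theta$ of polynomial length with
$$\theta q\,(\nu!)^{\delta/\nu}=3\,(L!)^{\delta/L}e^{-\gamma}\quad\text{for some }\gamma\in\left[\frac{\delta}{16q},\frac{\delta}{8q}\right].$$

Consider the product form distribution of these $\nu$ agents. A *table* $(t_{ek})$ records how many agents of element $e$ are at site $k$. Let
$$h=N_0,\qquad C_k=\frac{N_k!}{\prod_et_{ek}!},\qquad D_L(t)=\frac tL\log L!-\log t!.$$
By (1), the probability of a table is proportional to $\theta^h\prod_kC_k(N_k!)^\delta$. It is therefore proportional to the weight
$$e^{-\gamma h}\,\frac{C_0}{q^h}\,e^{-\delta D_\nu(h)}\prod_{k\ge1}\frac{C_k}{3^{N_k}}\,e^{-\delta D_L(N_k)}.$$

Each fraction here is a multinomial probability, hence at most 1. The function $D_L$ vanishes at $0$ and $L$, and its second differences are at most $-1/L$. Thus
$$D_L(t)\ge\frac{t(L-t)}{2L}\ge\frac{\min(t,L-t)}4,$$
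and likewise for $D_\nu$. There are at most $(\nu+1)^{3c+q}$ tables. Put $\Lambda=(\nu+1)^{3c+2q}$.

Suppose an exact cover exists. The table that fills its sets has weight at least $(\nu+1)^{-q}$, since an even split is the most likely multinomial outcome. Therefore
$$\Pr[h\ge\sqrt M]\le\Lambda e^{-\gamma\sqrt M}.$$

Suppose no exact cover exists. In any table, call a set *heavy* if $N_k>L/2$. Either some element lies in no heavy set, or two heavy sets intersect and so hold at most $5M$ agents together. In both cases
$$h+\sum_{k\ge1}\min(N_k,L-N_k)\ge M.$$
Every table with $h\le\nu/2$ thus has weight at most $e^{-\delta M/4}$. The table with all agents at the hub has weight at least $e^{-\delta M/8}(\nu+1)^{-q}$. Therefore
$$\Pr[h\le\nu/2]\le\Lambda e^{-\delta M/8}.$$

Take $M$ to be a sufficiently large polynomial in $q+c$. Then $d=\mathbb E(h+1)^\alpha$ is at most $(\sqrt M+1)^\alpha+1$ in the first case, and at least $M^\alpha/2$ in the second.

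Finally, add a test agent with one state at the hub and one at a private site. It may stay or switch. Staying pays 1 at the hub and $\rho$ at the private site, where $\rho$ is within a factor 2 of $M^{-3\alpha/4}$. Switching pays nothing.

By Lemma 1 and (2), settling at the hub pays $1/d$, settling at the private site pays $\rho$, and alternating pays 0. For large $M$, the test agent in a deterministic $\varepsilon$-equilibrium settles at the hub exactly when an exact cover exists. □

## 5. THE DELAY RESPONSE ALGORITHM

We now assume that the rule is regular. The input lists the local MDPs and the values $\mu_k(1),\dots,\mu_k(n)$ as rationals in binary.

The algorithm is shown in Table 1. Each agent starts with the policy that would be best if it never had to wait, as in the optimistic MDP of [11]. The agents then respond to estimated delays. The joint state space is never constructed.

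> Given $0<\varepsilon\le1$, put $\eta=\varepsilon/10$.
>
> 1. Give each agent a proper deterministic policy that maximizes $r_i$.
> 2. For all $i$ and $k$, compute an estimate $\tilde d_i(k)$ within a factor $e^{\eta}$ of $d_i(k)$.
> 3. For each $i$, find an optimal vertex of the linear program
> $$\max\{r(z):z\in F_i,\ \tilde d_i\cdot x(z)=1\}.$$
> 4. If the optimum exceeds $e^{3\eta}r_i/(\tilde d_i\cdot x_i)$ for some agent $i$, give one such agent a proper deterministic policy realizing its vertex, and return to step 2. Otherwise stop.

**Table 1: The delay response algorithm.**

THEOREM 3. *For a regular rule, the algorithm returns a deterministic $\varepsilon$-equilibrium with probability at least $1-\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

The difficulty is step 2, since (2) is an average over exponentially many occupancies. We estimate it with a random walk.

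Let $W$ be a positive weight on the occupancies of $\nu\ge1$ agents. Call $W$ *hyperbolic* if, for every occupancy $K$ of $\nu-2$ agents, the matrix
$$M_K=\big(W(K+e_k+e_l)\big)_{k,l}$$
has at most one positive eigenvalue.

Multiplying $W$ by positive log-concave factors $w_k(N_k)$ preserves this property. Indeed, it replaces $M_K$ by $DM_KD$ minus a nonnegative diagonal matrix, for some positive diagonal matrix $D$.

Two occupancies are *neighbors* if they differ by $e_k-e_l$. Summing over unordered pairs of neighbors, put
$$\mathcal E(f)=\sum_{\{N,N'\}}\min\{W(N),W(N')\}\,(f(N)-f(N'))^2.$$

The use of such eigenvalue conditions for sampling goes back to [2], and related sampling problems are solved in [8, 15]. We prove the bound we need directly, using a triangular transport in the manner of Knothe and a discrete Bochner identity (compare [6]).

LEMMA 2. *If $W$ is hyperbolic, then every function $f$ satisfies*
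$$\min_c\sum_NW(N)(f(N)-c)^2\le8m\nu^2\,\mathcal E(f).$$

Proof: Number the sites $0,\dots,m-1$ and drop coordinate 0. The occupancies become
$$\Omega=\Big\{N\in\mathbb Z_{\ge0}^{m-1}:\sum_l N_l\le\nu\Big\},$$
with $e_0=0$. Extend $W$ by zero outside $\Omega$. For every $K\in\Omega$, the matrix $M_K$ has at most one positive eigenvalue. In the cases not covered by the hypothesis, it is supported on row and column 0.

*Strengthening the hypothesis.* Put $\kappa=\nu^{-2}$, and multiply $W$ by $\prod_{l\ge1}(1+\kappa)^{-N_l(N_l-1)/2}$. This factor lies in $[1/2,1]$. It therefore suffices to prove the inequality for the new weight, with constant $4m\nu^2$.

The new $M_K$ still has at most one positive eigenvalue after its diagonal entries with $l\ge1$ are multiplied by $1+\kappa$. Its $(0,0)$ entry is positive. Hence, for $K\in\Omega$ and $v\in\mathbb R^m$,
$$\sum_{l\ge0}v_lW(K+e_l)=0\quad\Longrightarrow\quad v^{\mathsf T}M_Kv\le-\kappa\sum_{l\ge1}v_l^2\,W(K+2e_l). \tag{5}$$
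We may assume that $\sum Wf=0$. Write $\|f\|^2=\sum Wf^2$.

*A triangular transport.* For $l=1,\dots,m-1$ we construct a function $v_l$ on $\mathbb Z^{m-1}$. It depends only on the first $l$ coordinates, and vanishes unless they are nonnegative with sum less than $\nu$. On $\Omega$, put $\rho_0=Wf$ and
$$\rho_l(N)=\rho_{l-1}(N)+v_l(N)W(N+e_l)-v_l(N-e_l)W(N).$$
We maintain that $\rho_l$ sums to zero whenever $N_1,\dots,N_l$ are fixed.

Fix $N_1,\dots,N_{l-1}$, and let $T$ be the largest possible value of $N_l$. Let $y_t$ and $\omega_t$ be the sums of $\rho_{l-1}$ and $W$ over the slice $N_l=t$. For $0\le t<T$, set
$$v_l=-\frac{y_0+\dots+y_t}{\omega_{t+1}}\quad\text{when }N_l=t.$$
The sum of $\rho_l$ on each slice then telescopes to zero. For $t=T$ this uses $\sum_ty_t=0$.

At the end, $\rho_{m-1}=0$. Define $v_0(N)=f(N)-\sum_{l\ge1}v_l(N-e_l)$ on $\Omega$, and $v_0=0$ elsewhere. Then
$$f(N)=\sum_{l\ge0}v_l(N-e_l)\ \text{ on }\Omega,\qquad\sum_{l\ge0}v_l(N)W(N+e_l)=0\ \text{ on }\mathbb Z^{m-1}. \tag{6}$$
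Outside $\Omega$, each term of the second sum vanishes, because $N+e_l\in\Omega$ forces $N_l=-1$.

*Bounding the transport.* Consider
$$S=\sum_{K\in\mathbb Z^{m-1}}\sum_{k,l\ge0}W(K+e_k+e_l)\,[v_k(K+e_l)-v_k(K)]\,[v_l(K+e_k)-v_l(K)].$$
A term vanishes if $k=0$ or $l=0$. By triangularity it also vanishes if $k\ne l$. So
$$S=\sum_{l\ge1}\sum_KW(K+2e_l)\,[v_l(K+e_l)-v_l(K)]^2.$$

Now expand the brackets in the definition of $S$. By (6), the products of the first terms sum to $\|f\|^2$, and both cross sums vanish. The products of the last terms sum to $\sum_Kv(K)^{\mathsf T}M_Kv(K)$.

Only $K\in\Omega$ contribute to this last sum. For any other $K$, the condition $K+e_k+e_l\in\Omega$ forces a negative coordinate at $k$ or $l$. Applying (5) gives
$$S+\kappa S'\le\|f\|^2,\qquad\text{where }S'=\sum_{l\ge1}\sum_KW(K+2e_l)\,v_l(K)^2.$$

Put $f_l(N)=v_l(N-e_l)$. Then
$$\sum_{l\ge1}\|f_l\|^2\le2S+2S'\le2\nu^2\|f\|^2.$$
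Since $f_0=f-\sum_{l\ge1}f_l$, we have $\|f_0\|^2\le3m\nu^2\|f\|^2$. Altogether, $\sum_{l\ge0}\|f_l\|^2\le4m\nu^2\|f\|^2$.

*Conclusion.* For $K\in\Omega$, let $K^*$ be a point of greatest weight among the points $K+e_l$. By (6),
$$\|f\|^2=\sum_{K\in\Omega}\sum_{l\ge0}W(K+e_l)\,v_l(K)\,[f(K+e_l)-f(K^*)].$$
Each pair of neighbors occurs for at most one $K$. The Cauchy–Schwarz inequality gives $\|f\|^4\le4m\nu^2\|f\|^2\,\mathcal E(f)$. □

Here and in Section 6 we use Lorentzian polynomials [7]. A homogeneous polynomial of degree $D\ge2$ with nonnegative coefficients is *Lorentzian* if its support is M-convex and each of its partial derivatives of order $D-2$ is a quadratic form with at most one positive eigenvalue. Products of nonnegative linear forms are Lorentzian [7]. The integer points of a box with a fixed coordinate sum form an M-convex set.

Proof of Theorem 3: Let $G=\max_kg_k(n)$, and suppose first that all estimates are accurate. Every switch multiplies the switching agent's true payoff by at least $e^\eta$, and so does the same to the potential (3).

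The numerator of (3) is maximal initially, and $1\le Z\le G^n$. There are therefore at most $n\eta^{-1}\log G$ switches. At termination, Lemma 1 shows that no agent can gain a factor greater than $e^{5\eta}\le1+\varepsilon$.

It remains to implement step 2. Fix $i$ and put $\nu=n-1$. By regularity, the random variable in (2) lies between $g_k(1)$ and $ng_k(1)$. Polynomially many samples of $N$, each with inverse polynomial error in total variation, therefore suffice. By (1), the law of $N$ is proportional to
$$W(N)=\operatorname{per}(X[N])\prod_kw_k(N_k).$$
Here $X$ has rows $x_j$ for $j\ne i$, and $X[N]$ repeats its $k$th column $N_k$ times.

Given a tolerance $0<\zeta<1/2$, add $\zeta/(nmG)$ to every entry of $X$. This increases all weights and makes them positive. Relocating one agent changes $\Phi$ by a factor at most $G$, so the total weight grows by a factor at most $(1+\zeta/n)^\nu\le e^\zeta$. The law thus changes by at most $\zeta$ in total variation.

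The permanents are the derivatives $\partial^N\prod_{j\ne i}(x_j\cdot z)$ of a Lorentzian polynomial in $z$, so they form a hyperbolic weight. Each $w_k$ is log-concave because $\mu_k$ is nondecreasing. Hence $W$ is hyperbolic.

Consider the walk that picks $k,l$ uniformly, proposes $N'=N+e_k-e_l$, and accepts with probability $\frac12\min\{1,W(N')/W(N)\}$. By Lemma 2, its spectral gap is at least $1/(16m^3\nu^2)$. The vectors $x_j$ come from deterministic policies, so all weights have polynomial bit length. The walk therefore mixes in polynomial time from any state.

Finally, the permanent of a nonnegative rational matrix can be approximated to relative error $\zeta$, with failure probability $\delta'$, in time polynomial in its size, $1/\zeta$ and $\log(1/\delta')$ [13]. We estimate each weight when it is first needed and store the estimate. This is equivalent to drawing all estimates in advance.

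There are at most $m^\nu$ occupancies, so a polynomial value of $\log(1/\delta')$ makes all estimates accurate simultaneously with the required probability. Using them changes the stationary law by $O(\zeta)$ and the gap by a constant factor. A union bound over the rounds completes the proof, where the algorithm is stopped if it exceeds the bound on switches. □

## 6. EFFICIENCY

We compare equilibria under a regular rule with a *central controller*. The controller sees the whole history and chooses every action. It also divides the throughput of each site as it likes: it selects agent $i$ with probability $\psi_i/n$, subject only to
$$\sum_{i\text{ at }k}\psi_i\le\mu_k(N_k)\quad\text{for every }k.$$
Let $u_i^*$ be $n$ times the lower limit of agent $i$'s expected average reward under the controller.

Total reward admits no constant bound. If $n$ agents stay at one bridge and one has much larger rewards than the rest, serving only that agent gains a factor close to $n$. We therefore compare the ratios $u_i^*/u_i$, which do not depend on the agents' units.

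THEOREM 4. *Under a regular rule, every $\varepsilon$-equilibrium and every central controller satisfy*
$$\frac1n\sum_i\frac{u_i^*}{u_i}\le3(1+\varepsilon).$$
*If all $u_i^*\ge0$, then also*
$$\Big(\prod_i\frac{u_i^*}{u_i}\Big)^{1/n}\le(1+\varepsilon)\min\Big\{3,\ 2+3\sqrt{m/n}\Big\}.$$
*With two sites, there are equilibria and controllers for which every ratio $u_i^*/u_i$ tends to 2 as $n\to\infty$.*

The obstacle is that each agent faces its own delay vector. Removing an agent can lengthen some queues, because others spend less time waiting behind it. We show that one common vector nevertheless controls all the delays.

Set $\mu_k(n+1)=\mu_k(n)$, and use (1) to define $Z$ for up to $n+1$ agents. Let
$$d(k)=\frac{Z(x_1,\dots,x_n,e_k)}{Z(x_1,\dots,x_n)}=\mathbb E\,g_k(N_k+1),$$
where $N$ is now the stationary occupancy of all $n$ agents. This is the delay that a newcomer would face.

LEMMA 3. *Under a regular rule and proper policies, there are numbers $\tau_i\ge0$ with $\sum_i\tau_i^2\le m$ such that, for every $i$ and every $y\ge0$,*
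$$d_i\cdot y\le\min\{\tfrac32,\ 1+\tfrac32\tau_i\}\;d\cdot y.$$

Proof: Fix $i$, and define the symmetric bilinear form $Q(x,y)=Z(x_{-i},x,y)/Z_i$. Then
$$d\cdot y=\frac{Q(x_i,y)}{d_i\cdot x_i}.$$
We first show that
$$4Q(x,y)^2\ge Q(x,x)\,Q(y,y)\qquad\text{for }x,y\ge0. \tag{7}$$

A homogeneous polynomial $\sum_Nc_Nz^N$ of degree $D$ is *dually Lorentzian* if
$$\sum_Nc_N\prod_k\frac{z_k^{D-N_k}}{(D-N_k)!}$$
is Lorentzian. The $2\times2$ principal minors of the quadratic derivatives then give $c_N^2\ge c_{N+e_k-e_l}\,c_{N-e_k+e_l}$. Ross, Süss and Wannerer [20, Theorem 5.12] prove that if $h(z)$ is dually Lorentzian and $A$ is a nonnegative matrix, then $h(Az)$ is dually Lorentzian.

Take $h(z)=\sum_N\prod_kw_k(N_k)z_k^{N_k}$, summed over the occupancies of $n+1$ agents. Its dual is supported on a box with a fixed coordinate sum. By log-concavity of the $w_k$, each quadratic derivative of the dual is a matrix of rank at most one minus a nonnegative diagonal matrix. So $h$ is dually Lorentzian, and hence so is
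$$h\Big(\sum_{j\ne i}t_jx_j+ax+by\Big)$$
in the variables $t_j,a,b$.

By (1), the coefficients of $a^2\prod t_j$, $ab\prod t_j$ and $b^2\prod t_j$ are $Z_i$ times $Q(x,x)/2$, $Q(x,y)$ and $Q(y,y)/2$. This proves (7).

Next, let $\Gamma_k=g_k(N_k+1)$, with $N$ distributed as in (2). For $k\ne l$ we have $Q(e_k,e_l)=\mathbb E[\Gamma_k\Gamma_l]$, and
$$Q(e_k,e_k)=\mathbb E[\Gamma_k\,g_k(N_k+2)]\ge\mathbb E[\Gamma_k^2].$$
Thus $Q-d_id_i^{\mathsf T}$ is positive semidefinite.

Put $x=x_i/(d_i\cdot x_i)$, and scale $y\ne0$ so that $d_i\cdot y=1$. Then $d\cdot y=Q(x,y)$. Write $Q(x,x)=1+\tau_i^2$ and $Q(y,y)=1+\tau^2$, with $\tau_i,\tau\ge0$. Positive semidefiniteness and (7) give, respectively,
$$Q(x,y)\ge1-\tau_i\tau,\qquad2Q(x,y)\ge\sqrt{(1+\tau_i^2)(1+\tau^2)}\ge1+\tau_i\tau.$$
Adding them yields $Q(x,y)\ge2/3$.

Now apply (7) after adding an unused site $*$ with $\mu_*\equiv1$. Since $Q(y,e_*)=1$ and $Q(e_*,e_*)=2$, we get $\tau\le1$. Hence
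$$Q(x,y)\ge\max\{2/3,\ 1-\tau_i\}.$$
This implies the stated inequality, because $1/(1-\tau_i)\le1+\frac32\tau_i$ for $\tau_i\le1/3$.

It remains to bound the $\tau_i$. We have $1+\tau_i^2=(d\cdot x_i)/(d_i\cdot x_i)$. By Lemma 1, $\sum_ix_i(k)/(d_i\cdot x_i)$ is the total move rate at site $k$. This equals $\mathbb E\,\mu_k(N_k)$, with $N$ the occupancy of all $n$ agents. Two nondecreasing functions of one random variable have nonnegative covariance, so
$$\begin{aligned}
n+\sum_i\tau_i^2&=\sum_k\mathbb E[\mu_k(N_k)]\;\mathbb E[g_k(N_k+1)]\\
&\le\sum_k\mathbb E[\mu_k(N_k)\,g_k(N_k+1)]\\
&\le\sum_k\mathbb E[N_k+1]=n+m.\qquad\square
\end{aligned}$$

Proof of Theorem 4: Choose horizons tending to infinity along which two quantities converge under the controller. The expected rates of agent $i$'s state-action pairs converge to some $z_i^*$, and the time-averaged law of the occupancy converges to the law of some $N^*$.

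The numbers of entries to and exits from a local state differ by at most one, so $z_i^*\in F_i$. With $y_i=x(z_i^*)$ we have
$$u_i^*\le r(z_i^*),\qquad\sum_iy_i(k)\le\mathbb E\,\mu_k(N_k^*).$$
Lemma 1 and the equilibrium condition give $u_i>0$ and
$$\frac{u_i^*}{u_i}\le(1+\varepsilon)\,d_i\cdot y_i. \tag{8}$$

For integers $0\le a,b\le n$, regularity implies $\mu_k(a)\,g_k(b+1)\le a+b$. The left side is 0 if $a=0$, at most $b+1$ if $1\le a\le b+1$, and at most $a$ otherwise. Apply this to independent copies of $N^*$ and the equilibrium occupancy $N$:
$$\sum_id\cdot y_i\le\sum_k\mathbb E[\mu_k(N_k^*)]\;\mathbb E[g_k(N_k+1)]\le\sum_k\mathbb E[N_k^*+N_k]=2n.$$

Together with (8) and Lemma 3, this proves the first bound. The inequality of arithmetic and geometric means then gives the factor 3 in the second bound. It also gives
$$\begin{aligned}
\Big(\prod_i\frac{u_i^*}{u_i}\Big)^{1/n}&\le(1+\varepsilon)\Big(1+\frac3{2n}\sum_i\tau_i\Big)\Big(\frac1n\sum_id\cdot y_i\Big)\\
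&\le(1+\varepsilon)\big(2+3\sqrt{m/n}\big).
\end{aligned}$$

For tightness, give every agent one state at a bridge with $\mu\equiv1$ and one at a free site. At the bridge it may *stay* for reward 1, or *leave* for the free site for reward 2. At the free site each move pays nothing and returns the agent to the bridge with probability $1/n$.

If all others stay, an agent's delays are $n$ at the bridge and 1 at the free site. Staying pays $1/n$, and leaving pays $2/(n+n)=1/n$. So it is an equilibrium for everyone to stay.

If instead everyone leaves, the probability of $t$ agents at the bridge is proportional to $n!/((n-t)!\,n^t)$. For each fixed $t$ this weight tends to 1, so the probability of an empty bridge tends to 0. Every agent then receives $(2-o(1))/n$. □

The worst-case ratio of geometric means under regular rules therefore tends to 2 when $m/n\to0$. For unrestricted $m$ it lies between 2 and 3, and we have not determined its exact value.
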